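\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{S}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Dn}{\Delta_n}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\TV}[1]{\nrm{#1}_{\mathrm{TV}}}
\newcommand{\Lip}[1]{\nrm{#1}_{\mathrm{Lip}}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\essup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{A Short Proof of Concentration of Measure\\
under $\eta$-Mixing and $\Psi$-Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

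\begin{document}
\maketitle

\begin{abstract}
Kontorovich proved a Gaussian deviation bound, in terms of $\eta$-mixing
coefficients, for Lipschitz functions of a random vector that has a
density with respect to a product measure, provided the metric is
$\Psi$-dominated. We give a short proof of this theorem, with an exponent
four times as large. Minimizing a Lipschitz function over one coordinate
at a time splits it into bounded pieces, and each mixing coefficient
controls one piece. The proof uses no coupling, linear programming or
approximation. The same splitting shows that a consistent family of
metrics is $\Psi$-dominated, with respect to a nonzero $\sigma$-finite
measure, exactly when the coordinate space has diameter at most $1$.
\end{abstract}

\section{Introduction}
\subsection{Background}

A function of many independent variables, none of which can move it much,
stays close to its mean; McDiarmid's inequality~\cite{mcd} makes this
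precise. Marton~\cite{marton} showed that independence can be relaxed to
Markov contraction, and Samson~\cite{samson} treated convex functions of
more general processes through a matrix of mixing coefficients. With a
related matrix $\Dn$, Kontorovich and Ramanan~\cite{kram} obtained
\begin{equation}
\label{eq:orig}
\P\{|f-\E f|>t\}\;\le\;
2\exp\left(-\frac{t^2}{2n\Lip{f}^2\nrm{\Dn}_\infty^2}\right)
\end{equation}
for the Hamming metric on $\X^n$, with $\X$ countable. The main theorem
of Kontorovich~\cite[Theorem 7.1]{kont} asserts (\ref{eq:orig}) for every
metric that is \emph{$\Psi$-dominated} with respect to a measure $\mu$,
and every $\P\ll\mu^n$. That theorem is the subject of this paper.

The martingale method reduces (\ref{eq:orig}) to comparing the means of
$f$ under two conditional laws. In~\cite{kont}, the difference of the
means is written as an inner product and bounded by a recursively defined
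functional $\Psi$, which is then evaluated in terms of $\Dn$. The bound by
$\Psi$ is the dominance hypothesis. It is verified through a linear
programming inequality on finite alphabets~\cite{kram}, whose simplified
proof~\cite{klp} takes two inductions, followed by truncation or
discretization for infinite alphabets.

A second route is to couple the two laws, as in Chazottes, Collet,
K\"ulske and Redig~\cite{cckr}, Paulin~\cite{paulin}, and Kontorovich and
Raginsky~\cite{krag}. To reach $\Dn$ in this way, one needs a single
coupling that respects the total variation distances between all the
tails at once. On Polish spaces Goldstein's maximal coupling
theorem~\cite{gold} supplies one, and this route already gives the
improved constant that we obtain below.

We decompose the function instead. Testing $\Psi$-dominance on constants
shows that $\X$ has diameter at most $1$. Hence, for $1$-Lipschitz $f$,
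the first term on the right of
\[
f\;=\;\Bigl(f-\inf_{x_1}f\Bigr)+\inf_{x_1}f
\]
lies in $[0,1]$, while the second is a $1$-Lipschitz function of
$x_2,\ldots,x_n$. Repeating this step writes $f$ as a constant plus
$[0,1]$-valued functions of the tails $(x_j,\ldots,x_n)$. The mixing
coefficients control the conditional means of such functions by
definition. Beyond basic measure theory, the only result we quote in the
proof is Hoeffding's lemma on a single bounded random variable.

The closest earlier argument we know of is that of Havet, Lerasle,
Moulines and Vernet~\cite[Lemma 1]{hlmv}, for Markov chains. They also
telescope $f$ into functions of the tails, by setting successive
coordinates equal to a fixed point. Their pieces lie in $[-1,1]$, which
costs a factor of $2$, and they point to maximal coupling as a way of
avoiding it \cite[Remark 2]{hlmv}. Their splitting does not use the Markov
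property, and put in place of ours it would lead to the constant in
(\ref{eq:orig}). Comparing a function with its infimum over one coordinate
is also a familiar device, from the entropy method~\cite[Chapter 6]{blm}.
What we add is the use of iterated infima in the telescoping sum, which
loses no factor, and the identification of $\Psi$-dominance with a bound
on the diameter.

\subsection{Paper outline}

Conventions are set in \S\ref{sec:not}. We recall the standard martingale
bound in \S\ref{sec:mart} and the mixing coefficients in
\S\ref{sec:eta}. The decomposition is in \S\ref{sec:psi}, and the theorem
is proved in \S\ref{sec:main}. In \S\ref{sec:app}, which the main proof
does not use, we determine which metrics are $\Psi$-dominated. We compare
the proofs in \S\ref{sec:disc}.

\section{Notation and technicalities}
\label{sec:not}

We write $x_i^j=(x_i,\ldots,x_j)$ and denote concatenation by
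juxtaposition; $\X^0$ consists of the empty sequence. The setting is that
of~\cite{kont}. For $1\le m\le n$, the space $\X^m$ carries a metric
$\rho_m$, whose Borel $\sigma$-algebra is the product $\sigma$-algebra,
and the product $\mu^m$ of a nonzero Borel measure $\mu$ on $\X$. As usual
for product measures and densities, $\mu$ is understood to be
$\sigma$-finite.

The random vector $X=X_1^n$ has law $\P\ll\mu^n$. Its conditional laws
$\calL(\,\cdot\mid X_1^i=x_1^i)$ are given by ratios of densities. They
are defined wherever the density of $X_1^i$ is positive and finite, which
holds almost surely, and we condition only on such points.

For probability measures $\nu,\nu'$ we put
$\TV{\nu-\nu'}=\sup_A|\nu(A)-\nu'(A)|$. If $h$ is measurable and
$0\le h\le1$, then $\int h\,d\nu=\int_0^1\nu\{h>s\}\,ds$, and so
\begin{equation}
\label{eq:tv}
\left|\int h\,d\nu-\int h\,d\nu'\right|\;\le\;\TV{\nu-\nu'}.
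\end{equation}

Finally, let $\Q_i$ be the law of the triple $(Y,W,W')$, where
$Y=X_1^{i-1}$ and, given $Y$, the variables $W,W'$ are independent draws
from the conditional law of $X_i$.

\section{Concentration via martingale differences}
\label{sec:mart}

For a bounded measurable $f:\X^n\to\RR$, set
$u_i(x_1^i)=\E[f(X)\mid X_1^i=x_1^i]$. The next lemma is the
Azuma--Hoeffding inequality~\cite{azuma,hoeff} in McDiarmid's
form~\cite{mcd}. We include the usual proof. It rests on Hoeffding's
lemma~\cite{hoeff}: if $V$ has mean zero and lies almost surely in an
interval of length $r$, then $\E e^{\lambda V}\le e^{\lambda^2r^2/8}$ for
all real $\lambda$.

\begin{lem}
\label{lem:azuma}
Suppose that for each $1\le i\le n$ we have
$|u_i(yw)-u_i(yw')|\le r_i$ for $\Q_i$-almost all $(y,w,w')$. Then, for
all $t>0$,
\[
\P\{|f-\E f|>t\}\;\le\;2\exp\left(-\frac{2t^2}{\sum_i r_i^2}\right).
\]
\end{lem}

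\begin{proof}
Independent copies $Z,Z'$ of a bounded variable satisfy
$\essup(Z-Z')=\essup Z-\essinf Z$. So, given almost any value of
$X_1^{i-1}$, the centered variable $V_i=u_i(X_1^i)-u_{i-1}(X_1^{i-1})$
lies almost surely in an interval of length $r_i$. Since
$f-\E f=\sum_iV_i$, applying Hoeffding's lemma conditionally to
$V_n,\ldots,V_1$ in turn gives
$\E e^{\lambda(f-\E f)}\le\exp(\lambda^2\sum_ir_i^2/8)$. Now use Markov's
inequality with $\lambda=\pm4t/\sum_ir_i^2$.
\end{proof}

\section{$\eta$-mixing}
\label{sec:eta}

The influence of the $i$th coordinate on the tail that starts at $j>i$ is
measured by
\[
\eta_{ij}(y,w,w')\;=\;
\TV{\calL(X_j^n\mid X_1^i=yw)-\calL(X_j^n\mid X_1^i=yw')},
\]
where $y\in\X^{i-1}$ and $w,w'\in\X$. Let $\bar\eta_{ij}$ be its essential
supremum under $\Q_i$. Taking instead the supremum over all $yw,yw'$
outside a $\P$-null subset of $\X^i$ can only increase $\bar\eta_{ij}$, so
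our bounds hold under that convention too.

The matrix $\Dn$ has the entries $\bar\eta_{ij}$ above the diagonal, ones
on it and zeros below. Thus
\[
\nrm{\Dn}_\infty\;=\;\max_{1\le i\le n}
\Bigl(1+\sum_{j>i}\bar\eta_{ij}\Bigr).
\]
A process is called \emph{$\eta$-mixing} when these norms are bounded in
$n$.

\section{$\Psi$-dominance}
\label{sec:psi}

We recall the definitions from~\cite[\S6]{kont}. The metrics $\rho_m$ are
\emph{consistent} if deleting a coordinate in which two points agree does
not change their distance. For $\kappa\in L_1(\mu^m)$, write
$\iprod{\kappa}{g}=\int\kappa g\,d\mu^m$ and
$(\pi\kappa)(x_2^m)=\int\kappa(x_1^m)\,d\mu(x_1)$, and set
\[
\Psi_0=0,\qquad
\Psi_m(\kappa)=\int\max(\kappa,0)\,d\mu^m+\Psi_{m-1}(\pi\kappa).
\]
The family $(\X^m,\rho_m)_{1\le m\le n}$ is \emph{$\Psi$-dominated} with
respect to $\mu$ if it is consistent and
\begin{equation}
\label{eq:dom}
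\iprod{\kappa}{g}\;\le\;\Psi_m(\kappa)
\end{equation}
for each $m$, each $\kappa\in L_1(\mu^m)$ and each $1$-Lipschitz
$g:\X^m\to[0,\diam_{\rho_m}\X^m]$.

We need only the simplest instance of (\ref{eq:dom}). Take $m=1$, let
$\kappa$ be a probability density, and let $g$ be the constant
$\rho_1(a,b)$, where $a,b\in\X$. Then (\ref{eq:dom}) reads
$\rho_1(a,b)\le1$. Hence $\Psi$-dominance implies
\begin{equation}
\label{eq:diam}
\diam_{\rho_1}\X\;\le\;1.
\end{equation}

\begin{lem}
\label{lem:split}
Let the metrics be consistent and satisfy (\ref{eq:diam}). Then every
$1$-Lipschitz $g:\X^m\to\RR$ has the form
\[
g(x_1^m)\;=\;c+\sum_{j=1}^m h_j(x_j^m),
\]
where $c$ is a constant and each $h_j$ is continuous with values in
$[0,1]$.
\end{lem}

\begin{proof}
Put $(Mg)(x_2^m)=\inf_{z\in\X}g(zx_2^m)$ and $h_1=g-Mg$. By consistency,
\[
|g(x_1x_2^m)-g(zx_2^m)|\;\le\;\rho_1(x_1,z)\;\le\;1,
\]
so $0\le h_1\le1$. Again by consistency, each function $g(z\,\cdot)$ is
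$1$-Lipschitz on $\X^{m-1}$, and hence so is their infimum $Mg$. In
particular, $h_1$ is continuous. Repeat with $Mg$ in place of $g$; after
$m$ steps a constant remains.
\end{proof}

\section{Main result: concentration from $\eta$-mixing and
$\Psi$-dominance}
\label{sec:main}

\begin{thm}
\label{thm:main}
Suppose that $(\X^m,\rho_m)_{1\le m\le n}$ is $\Psi$-dominated with
respect to $\mu$ and that $\P\ll\mu^n$. Then every nonconstant
$\rho_n$-Lipschitz function $f:\X^n\to\RR$ satisfies
\[
\P\{|f-\E f|>t\}\;\le\;
2\exp\left(-\frac{2t^2}{n\Lip{f}^2\nrm{\Dn}_\infty^2}\right)
\]
for all $t>0$. In particular, (\ref{eq:orig}) holds.
\end{thm}

\begin{proof}
Rescale so that $\Lip{f}=1$. By (\ref{eq:diam}), Lemma~\ref{lem:split} is
available; it shows first that $f$ is bounded. Fix $i$ and
$y\in\X^{i-1}$. By consistency $f(y\,\cdot)$ is $1$-Lipschitz, so the
lemma gives
\[
f(yx_i^n)\;=\;c+\sum_{j=i}^n h_j(x_j^n),\qquad 0\le h_j\le1.
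\]
Integrate this identity against $\calL(X_i^n\mid X_1^i=yw)$ and against
$\calL(X_i^n\mid X_1^i=yw')$, and subtract. The constant cancels, the term
$j=i$ contributes at most $1$, and (\ref{eq:tv}) bounds each later term:
\begin{equation}
\label{eq:key}
|u_i(yw)-u_i(yw')|\;\le\;1+\sum_{j>i}\eta_{ij}(y,w,w').
\end{equation}
The right side is at most $\nrm{\Dn}_\infty$ for $\Q_i$-almost all
$(y,w,w')$. Apply Lemma~\ref{lem:azuma} with $r_i=\nrm{\Dn}_\infty$.
\end{proof}

\begin{rem}
The constant $c$ and the functions $h_j$ depend on $y$. They do not appear
in (\ref{eq:key}), which is proved for each $y$ separately, so their
measurability in $y$ is never needed.
\end{rem}

\begin{rem}
Suppose that the hypotheses hold for all $n$ and that
$\nrm{\Dn}_\infty\le H$ for all $n$. Given a Borel set $A$ with
$\P(A)\ge\frac12$, let $f=\rho_n(\cdot,A)/n$ and
$B=\{|f-\E f|>t/2\}$. If $\E f\le t/2$, then $\{f>t\}\subset B$. Otherwise
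$A\subset B$, and $\P\{f>t\}\le\frac12\le\P(B)$. In both cases
\[
\P\{f>t\}\;\le\;\P(B)\;\le\;2\exp\bigl(-nt^2/(2H^2)\bigr).
\]
This is the statement that the spaces $(\X^n,\rho_n/n,\P)$ form a normal
L\'evy family.
\end{rem}

\section{Applications}
\label{sec:app}

\subsection{Which metrics are $\Psi$-dominated}

The operator $M$ also proves the converse of (\ref{eq:diam}).

\begin{thm}
\label{thm:char}
In the setting of \S\ref{sec:not}, a consistent family is
$\Psi$-dominated with respect to $\mu$ if and only if
$\diam_{\rho_1}\X\le1$.
\end{thm}

\begin{proof}
Necessity was shown in \S\ref{sec:psi}. Conversely, (\ref{eq:diam}),
consistency and the triangle inequality give $\diam_{\rho_m}\X^m\le m$. It
therefore suffices to prove (\ref{eq:dom}) for $1$-Lipschitz
$g:\X^m\to[0,m]$. We use induction on $m$; for $m=0$ both sides vanish.
For $m\ge1$, the function $g'=\min(Mg,m-1)$ is $1$-Lipschitz from
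$\X^{m-1}$ to $[0,m-1]$, and $g-g'=\max(g-Mg,\,g-m+1)$ lies in $[0,1]$.
Hence
\[
\iprod{\kappa}{g}
=\iprod{\kappa}{g-g'}+\iprod{\pi\kappa}{g'}
\le\int\max(\kappa,0)\,d\mu^m+\Psi_{m-1}(\pi\kappa)
=\Psi_m(\kappa).\qedhere
\]
\end{proof}

For a finite alphabet with the Hamming metric, this is the linear
programming inequality of~\cite{kram}. It also covers all the examples
of~\cite[\S8]{kont}: $\NN^n$ with the Hamming metric, and $[0,1]^n$ with
the $\ell_p$ metric for $1\le p\le\infty$. Each of these families is
consistent and has a coordinate space of diameter $1$.

\subsection{Unequal coordinates}

In Theorem~\ref{thm:main}, suppose also that changing the $j$th coordinate
moves $f$ by at most $a_j>0$, for each $j$. An infimum over other
coordinates preserves this property, so the pieces in the proof satisfy
$0\le h_j\le a_j$. We may then take
$r_i=a_i+\sum_{j>i}\bar\eta_{ij}a_j$ in Lemma~\ref{lem:azuma}, which gives
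\[
\P\{|f-\E f|>t\}\;\le\;2\exp\left(-\frac{2t^2}{\nrm{\Dn a}_2^2}\right).
\]
Weighted bounds of this form were obtained in~\cite{klp} by linear
programming, with a smaller constant in the exponent, and
in~\cite{cckr,paulin,krag} by coupling.

\section{Discussion}
\label{sec:disc}

Our proof shares the martingale bound of \S\ref{sec:mart} with its
predecessors. The saving is in reaching (\ref{eq:key}).
Lemma~\ref{lem:split}, which involves no measure at all, takes the place
of Goldstein's theorem in the coupling proof. In the proof
of~\cite{kont}, it takes the place of the integral kernel, its sections
and projections, and the evaluation of its $\Psi$-norm. Nor is any
difficulty left inside the hypothesis: we used only consistency and
(\ref{eq:diam}), and in the examples both hold by inspection.

The argument also avoids a delicate point. The kernel
in~\cite[\S4.3]{kont} is supported where $x_1^i$ takes one of two
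prescribed values. For Lebesgue measure this set is null, so the kernel
has to be read as a singular measure, and a further approximation is
needed before the $L_1$ hypothesis (\ref{eq:dom}) applies to it. The
identity in Lemma~\ref{lem:split} holds at every point and may be
integrated against any law, so one proof serves for discrete and
continuous spaces.

\end{document}
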